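\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\cK}{\mathcal K}

\title{A one-step descent proof of the DeePO regret bound for online control of district heating systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Economic dispatch and temperature regulation in a district heating system (DHS) can be posed as one linear quadratic problem and solved online by Data-Enabled Policy Optimization (DeePO). Yi and Lestas bound the average regret of this controller by $O(T^{-1/2}+\SNR^{-1/2})$ plus a covariance-mismatch term, where $\SNR$ is the signal-to-noise ratio. We give a short, self-contained proof of their gradient-descent theorem, based on one descent inequality for one fixed function. The hypotheses are theirs: a controllable plant, a stabilizing initial gain, bounded and persistently exciting signals, a small stepsize and a large $\SNR$. The proof yields the stronger bound $O(T^{-1}+\SNR^{-2})$, with no mismatch term. We also show that their companion bound for Adaptive Moment Estimation (ADAM) is false as stated, and prove two corrected versions from the same inequality.
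\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}\setlength{\itemsep}{0pt}
\item One inequality keeps the gains stabilizing and bounds the regret.
\item With bounded, exciting data and large $\SNR$, covariance mismatch adds no bias.
\item ADAM obeys the claimed bound once its input gradient is projected.
\end{itemize}

\noindent\textbf{Keywords:} District heating systems; Online data-driven control; Policy optimization; Regret bounds

\section{Introduction}

A district heating system (DHS) has to share its load economically among producers and regulate its temperatures, although neither the demand nor the network model is known accurately. Yi and Lestas~\cite{YL} reduce this task to a linear quadratic regulator (LQR) problem and learn the feedback gain online by Data-Enabled Policy Optimization (DeePO)~\cite{ZDCY}. Their main guarantee is
\begin{equation}\label{eq:YL}
\Reg_T\le \frac{c_3}{\sqrt T}+c_4\,\SNR^{-1/2}+2P_{\max}\bar\delta_{\rm noise}
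\end{equation}
for small stepsizes and a large signal-to-noise ratio $\SNR$. Here $\bar\delta_{\rm noise}$ bounds the error of an estimated disturbance covariance, and $P_{\max}$ bounds the cost matrices of the feasible gains. They state \eqref{eq:YL} for gradient descent (GD) in \cite[Theorem~3]{YL}, and carry it over to Adaptive Moment Estimation (ADAM)~\cite{KB} in \cite[Theorem~4]{YL}.

\subsection{Existing analyses of online DeePO}

The proof in \cite{YL} splits the optimality gap into three terms. For the central one it refers to the analysis in \cite{ZDCY}, which follows a data-dependent objective that changes with every sample.

Zhao, Chiuso and D\"orfler~\cite{ZCD} give a more direct analysis, which is the closest to ours. They recognize DeePO as a preconditioned gradient step on the least-squares model, and obtain linear convergence up to a bias of order $\SNR^{-1}$. Kang and You~\cite{KY} extend this to tracking, and Bhole et al.~\cite{BMCL} adapt the argument to regularized policy iteration. In this approach, the computed update is compared with an auxiliary exact update through perturbation bounds. These works also prove that the state stays bounded, which \cite{YL} and the present paper assume. They weight the cost by a fixed positive definite covariance. The estimated covariance in \cite{YL} can be singular, and it degenerates as the disturbance vanishes when there are fewer inputs than states.

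\subsection{Descent with inexact gradients}

Our route is to treat each update as an inexact gradient step for a cost of the \emph{true} plant. This view of LQR learning is known; see Cui et al.~\cite{CJSB} and Song et al.~\cite{SWSI}. We use the cost-difference identity of Fazel et al.~\cite{FGKM} and the robust fundamental lemma~\cite{CWD}, the latter through a Cayley--Hamilton argument in the spirit of \cite{BIP}. Both are reproved below, as is the preconditioned form of DeePO. A bias that is quadratic in the model error is familiar from certainty-equivalence control~\cite{MTR}.

\subsection{Contributions and paper organization}

All guarantees below assume controllability, a stabilizing initial gain, bounded and persistently exciting signals, small stepsizes and a large $\SNR$.
\begin{itemize}
\item \textbf{A short proof of the GD bound.} We sum a single inequality and obtain a bound that implies \eqref{eq:YL}. The proof has no regret decomposition, no moving objective and no auxiliary update. One compact set replaces the perturbation bounds, at the price of constants that are not explicit.
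\item \textbf{A correction for ADAM.} With the decaying stepsizes of \cite{YL}, the same inequality proves \eqref{eq:YL} for ADAM if the gradient is projected before it enters the moments. For the original update with a large offset $\epsilon$, it gives a bound with an extra term of order $\epsilon^{-2}$. We show that \eqref{eq:YL} itself fails for that update.
\end{itemize}
Section~\ref{sec:model} sets up the control problem, Section~\ref{sec:deepo} states the results and proves the GD bound, and Section~\ref{sec:concl} concludes. The appendices hold the remaining proofs.

\section{Control-oriented DHS formulation}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[X;Y]$ for vertical stacking. The symbols $\odot$ and $\oslash$ denote entrywise multiplication and division.

\subsection{Augmented dynamics}

The state of the augmented DHS in \cite{YL} collects temperature increments and optimality errors, and its input is the increment of heat generation. It obeys
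\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .
\end{equation}
For a DHS, the matrix $A$ has an identity block. We allow any plant of the form \eqref{eq:plant}, and put $\Theta=[B\ \ A]$.

\begin{assumption}\label{as:ctrb}
$(A,B)$ is a controllable pair.
\end{assumption}

\begin{assumption}[Bounded signals]\label{as:bdd}
For all $t$, $\|w_t\|\le\delta$, $\|x_t\|\le\bar x$ and $\|u_t\|\le\bar u$.
\end{assumption}

\begin{assumption}[Persistent excitation]\label{as:pe}
For some $\gamma>0$ and all $t\ge t_0$, the Hankel matrix $\mathcal H_t$ with columns $[u_s;\dots;u_{s+n}]$, $0\le s<t-n$, satisfies $\mathcal H_t\mathcal H_t^\top\succeq\gamma^2t(n+1)I$.
\end{assumption}

These conditions are contained in Assumptions 1, 2, 4 and 6 of \cite{YL}. We set $\SNR=\gamma/\delta$ and $\nu=1/\SNR$. The upper bounds below hold along every trajectory that satisfies the assumptions, whatever probing signal is added to the feedback.

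\subsection{Cost function}

Fix $Q,R\succ0$. A gain $K$ is stabilizing if $A_K=A+BK$ is Schur stable. For such a gain, define $P_K$ and $E_K$ by
\begin{equation}\label{eq:lyap}
P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad E_K=RK+B^\top P_KA_K .
\end{equation}
The cost is $C(K)=\Tr(P_KU_\epsilon)$, where $U_\epsilon\succeq0$ is the covariance of the combined disturbance and probing term in the closed loop. We use one standard LQR fact~\cite{AM}: under Assumption~\ref{as:ctrb}, the Riccati gain $K^\star$ is stabilizing and satisfies $E_{K^\star}=0$. Write $P^\star=P_{K^\star}$ and $C^\star=C(K^\star)$.

\section{Data-enabled policy optimization (DeePO)}\label{sec:deepo}

An offline batch of $t_0$ samples is collected under a gain $K_0$. Learning starts from a stabilizing gain $K_1$, and $K_k$ is the gain in use at time $t_0+k-1$. The regret is
\[
\Reg_T=\frac1T\sum_{k=1}^T\bigl(C(K_k)-C^\star\bigr).
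\]
A \emph{constant} is a positive number determined by $A,B,B_w,Q,R,K_0,K_1,\bar x,\bar u,\gamma$ and an upper bound on $C^\star$. The same applies to the constants implied by $O(\cdot)$. In particular, constants do not depend on $\delta$, $t_0$, $T$ or the trajectory. Since $P^\star\succeq Q$, we have $\Tr U_\epsilon=O(1)$.

\subsection{Covariance parameterization}

For $k\ge0$ and $t=t_0+k$, let $U_k$, $X_k$ and $X_k^+$ have the columns $u_s$, $x_s$ and $x_{s+1}$, $0\le s<t$. With $D_k=[U_k;X_k]$, define
\[
\Phi_k=[\bar U_k;\bar X_k]=\tfrac1tD_kD_k^\top,\qquad
\bar X_k^+=\tfrac1tX_k^+D_k^\top,\qquad
\hat\Theta_k=[\hat B_k\ \ \hat A_k]=\bar X_k^+\Phi_k^{-1},
\]
where $\bar U_k$ has $m$ rows. Following \cite{YL}, the covariance is estimated once, from the offline batch:
\[
\hat U=\tfrac1{t_0}\mathcal E\mathcal E^\top,\qquad \mathcal E=X_0^+-(\hat A_0+\hat B_0K_0)X_0 .
\]

\begin{lemma}\label{lem:data}
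Under Assumptions~\ref{as:ctrb}--\ref{as:pe}, there are constants $\lambda,\Lambda$ such that, for $\SNR$ above a constant and all $k\ge0$,
\begin{equation}\label{eq:data}
\lambda I\preceq\Phi_k\preceq\Lambda I,\qquad
\hat\Theta_k=\Theta+O(\nu),\qquad
\lambda\hat B_0\hat B_0^\top\preceq\hat U\preceq\Lambda I .
\end{equation}
\end{lemma}
Appendix~\ref{app:data} contains the proof.

The DeePO objective is $J_k(V)=\Tr(P\hat U)$, where $P$ solves
\[
P=Q+(\bar U_kV)^\top R\,\bar U_kV+(\bar X_k^+V)^\top P\,\bar X_k^+V .
\]
Update $k$ lifts the gain to $V_k=\Phi_k^{-1}[K_k;I]$ and computes $g_k=\nabla J_k(V_k)$. It then moves to a point $V$ with $\bar X_kV=I$ and returns $K_{k+1}=\bar U_kV$. Let $\Pi_k$ be the orthogonal projector onto $\ker\bar X_k$, and put $N_k=\Pi_k\bar U_k^\top$. A move from $V_k$ to $V_k-\Pi_kZ$ changes the gain by $-N_k^\top Z$.

\subsection{One-step descent}

We measure progress by the cost of the true plant with the estimated weight:
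\[
f(K)=\Tr(P_K\hat U),\qquad \Delta_k=f(K_k)-f(K^\star).
\]
This function does not change with $k$, and $K^\star$ minimizes it however poor the estimate $\hat U$ is.

\begin{lemma}\label{lem:step}
There is a compact set $\cK\ni K_1$ of stabilizing gains with the following properties, whenever \eqref{eq:data} holds, $\SNR$ exceeds a constant and $K_k\in\cK$.
\begin{enumerate}
\item[(a)] The matrices $g_k$ and $\Pi_kg_k$ are well defined. As functions of $(K_k,\hat\Theta_k,\Phi_k)$, they have size $O(1)$ and Lipschitz constant $O(1)$. Moreover,
\[
\Pi_kg_k=N_k\nabla f(K_k)+O(\nu).
\]
\item[(b)] For each $M\ge1$ there are constants $a$, $b$ and $\tau_0\le1/a$, depending also on $M$, as follows. Suppose that
\[
K_{k+1}=K_k-\tau N_k^\top(q\oslash\Gamma),
\]
where $0<\tau\le\tau_0$, $\|q\|_F\le M$, and the entries of $\Gamma$ lie in $[1/M,M]$. Then $K_{k+1}$ is stabilizing and
\begin{equation}\label{eq:step}
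0\le\Delta_{k+1}\le(1-a\tau)\Delta_k-a\tau\bigl(C(K_k)-C^\star\bigr)+b\tau\|q-N_k\nabla f(K_k)\|_F^2 .
\end{equation}
If in addition $\Delta_{k+1}\le\Delta_1+1$, then $K_{k+1}\in\cK$.
\end{enumerate}
\end{lemma}
Appendix~\ref{app:step} contains the proof.

\subsection{Gradient-descent implementation}

Algorithm~1 of \cite{YL} moves to $V_k-\eta\Pi_kg_k$. Since $N_k^\top\Pi_k=N_k^\top$, this reads
\begin{equation}\label{eq:gd}
K_{k+1}=K_k-\eta N_k^\top\Pi_kg_k .
\end{equation}

\begin{theorem}\label{thm:gd}
Let Assumptions~\ref{as:ctrb}--\ref{as:pe} hold and let $K_1$ be stabilizing. There are constants $c_1,\dots,c_4$ such that, if $0<\eta\le c_1$ and $\SNR\ge c_2$, then all gains generated by \eqref{eq:gd} are well defined and stabilizing, and for every $T\ge1$,
\[
\Reg_T\le\frac{c_3}{\eta T}+\frac{c_4}{\SNR^2}.
\]
\end{theorem}

\begin{proof}
If $K_k\in\cK$, Lemma~\ref{lem:step} applies with $q=\Pi_kg_k$, $\tau=\eta$ and all entries of $\Gamma$ equal to $1$. For a constant $c$, it gives
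\[
\Delta_{k+1}\le(1-a\eta)\Delta_k-a\eta\bigl(C(K_k)-C^\star\bigr)+a\eta\,c\nu^2 .
\]
Choose $c_2$ so large that $c\nu^2\le1$. Then $\Delta_k\le\Delta_1+1$ implies $\Delta_{k+1}\le\Delta_1+1$, so by induction every gain lies in $\cK$. Summing over $k\le T$ gives $\Reg_T\le\Delta_1/(a\eta T)+c\nu^2$. Finally, $\Delta_1\le\Lambda\Tr P_{K_1}$.
\end{proof}

\begin{remark}[Relation to the original statement]
We may take $c_2\ge1$. Then Theorem~\ref{thm:gd} gives \eqref{eq:YL}, with first constant $c_3/\eta$, for every $\bar\delta_{\rm noise}\ge0$. The statement in \cite{YL} names only $\bar x,\bar u,Q,R$ and $C^\star$ as arguments of its constants. That list cannot be exhaustive, because $\Reg_T\to C(K_1)-C^\star$ as $\eta\to0$. Our convention also names the plant, the initial gains and the excitation level $\gamma$, which sets the effective stepsize through $N_k$.
\end{remark}

\subsection{ADAM implementation}

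Fix $\beta_1,\beta_2\in(0,1)$ and $\epsilon>0$. For inputs $h_1,h_2,\dots$, the bias-corrected ADAM moments are the weighted averages
\[
\hat m_k=\sum_{j=1}^k\omega_{kj}(\beta_1)h_j,\qquad
\hat v_k=\sum_{j=1}^k\omega_{kj}(\beta_2)\,h_j\odot h_j,\qquad
\omega_{kj}(\beta)=\frac{(1-\beta)\beta^{k-j}}{1-\beta^k}\le\beta^{k-j}.
\]
An ADAM step from $V_k$, followed by Euclidean projection onto $\{V:\bar X_kV=I\}$, gives
\begin{equation}\label{eq:adam}
K_{k+1}=K_k-\eta_kN_k^\top(\hat m_k\oslash\Gamma_k),\qquad \Gamma_k=\sqrt{\hat v_k}+\epsilon\quad\text{(entrywise)}.
\end{equation}
The \emph{original} update, Algorithm~2 of \cite{YL}, uses $h_k=g_k$. The \emph{projected} update uses $h_k=\Pi_kg_k$, as is usual in Riemannian versions of ADAM~\cite{BG}. We keep the stepsize condition of \cite{YL}.

\begin{assumption}[Stepsize schedule]\label{as:steps}
The numbers $\tilde\eta_k=\eta_k/(1-\beta_1^k)$ are positive and nonincreasing. For some $r_1,r_2>0$ and all $T\ge1$, $r_1\sqrt T\le\sum_{k=1}^T\tilde\eta_k\le r_2\sqrt T$.
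\end{assumption}

\begin{theorem}\label{thm:adam}
Let Assumptions~\ref{as:ctrb}--\ref{as:steps} hold and let $K_1$ be stabilizing. In each case below there are constants $d_1,\dots,d_4$ such that, if $\tilde\eta_1\le d_1$ and $\SNR\ge d_2$, then all gains are well defined and stabilizing, and the stated bound holds for every $T\ge1$.
\begin{enumerate}
\item[(i)] For the projected update with any $\epsilon>0$,
\[
\Reg_T\le d_3T^{-1/2}+d_4\,\SNR^{-2}.
\]
\item[(ii)] For the original update with $\epsilon\ge d_2$,
\[
\Reg_T\le d_3T^{-1/2}+d_4\bigl(\SNR^{-2}+\epsilon^{-2}\bigr).
\]
\end{enumerate}
Here constants may also depend on $\beta_1,\beta_2$ and, in case (i), on $\epsilon$. In both cases $d_3$ may depend on $r_1$, $r_2$ and $\epsilon$.
\end{theorem}
Appendix~\ref{app:adam} contains the proof.

The argument in \cite{YL} for the original update asserts a decrease of $J_k$ proportional to $\|g_k\|_F^2$. At the constrained minimizer no decrease is possible, yet $g_k$ is only normal to the constraint and need not vanish. Entrywise scaling then gives it a tangential component. This effect is the reason why adaptive methods usually project in the scaled metric~\cite{DHS}. The next result shows that it invalidates \cite[Theorem~4]{YL} for every controllable DHS.

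\begin{proposition}\label{prop:fail}
Let $(A,B)$ be controllable with $A\ne0$, and fix $B_w,Q,R,\beta_1,\beta_2$. There is a stabilizing $K_0$ such that the following holds for the original update with $K_1=K^\star$, $\eta_k=\eta_1/\sqrt k$, any sufficiently large $\epsilon$ and any sufficiently small $\eta_1>0$. No numbers $c_3,c_4,P_{\max}$ independent of $\delta$, $t_0$ and $T$ make \eqref{eq:YL} true for all runs that satisfy the assumptions of \cite{YL}. This remains so if $\bar x,\bar u,\gamma$ are held at suitable fixed values and $\SNR$ is required to exceed any given threshold.
\end{proposition}
Appendix~\ref{app:fail} contains the proof.

\section{Conclusion}\label{sec:concl}

With bounded, persistently exciting data and a large $\SNR$, DeePO is an inexact descent method for a fixed cost whose minimizer is the true optimal gain. One inequality then gives the GD regret bound of \cite{YL}, with better rates and without the covariance-mismatch term. The corresponding claim for ADAM fails for the original update, and holds once the gradient is projected before the moments are formed.

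\appendix

\section{Proof of Lemma~\ref{lem:data}}\label{app:data}

Let $t=t_0+k$. Fix a unit vector $\xi=[\xi_u;\xi_x]$, and let $y=D_k^\top\xi$, so that $y_s=\xi_u^\top u_s+\xi_x^\top x_s$. Let $\sum_{i=0}^n\chi_iz^i$ be the characteristic polynomial of $A$, with $\chi_n=1$. Expand $x_{s+i}$ from $x_s$ using \eqref{eq:plant}. The Cayley--Hamilton theorem cancels $x_s$ and leaves, for $0\le s<t-n$,
\[
\sum_{i=0}^n\chi_iy_{s+i}=\sum_{j=0}^n\ell_ju_{s+j}+O(\delta),\qquad
\ell_j=\chi_j\xi_u^\top+\sum_{i>j}\chi_i\,\xi_x^\top A^{i-1-j}B .
\]
If $\ell_n,\ell_{n-1},\dots,\ell_0$ all vanished, we would get in turn $\xi_u=0$, $\xi_x^\top B=0$, \dots, $\xi_x^\top A^{n-1}B=0$, contradicting controllability. As the $\ell_j$ are linear in $\xi$, it follows that $\|[\ell_0\ \cdots\ \ell_n]\|\ge\zeta$ for a constant $\zeta$. Taking Euclidean norms over $s$ and using Assumption~\ref{as:pe},
\[
\|y\|\sum_i|\chi_i|\ge\bigl(\zeta-O(\nu)\bigr)\gamma\sqrt t .
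\]
Since $\xi^\top\Phi_k\xi=\|y\|^2/t$, this gives $\Phi_k\succeq\lambda I$ for small $\nu$.

Next, $\hat\Theta_k-\Theta=B_w[w_0\ \cdots\ w_{t-1}]D_k^\dagger$ has norm at most $\|B_w\|\delta\sqrt t/\sqrt{\lambda t}=O(\nu)$.

The orthogonal projector $\Omega=D_0^\dagger D_0$ satisfies $X_0^+\Omega=\hat\Theta_0D_0$ and $X_0\Omega=X_0$. Hence $\mathcal E\Omega=\hat B_0[I\ \ {-K_0}]D_0$, and
\[
\hat U\succeq\tfrac1{t_0}\mathcal E\Omega\mathcal E^\top\succeq\lambda\hat B_0(I+K_0K_0^\top)\hat B_0^\top\succeq\lambda\hat B_0\hat B_0^\top .
\]
The two upper bounds hold because the columns of $D_k$ and $\mathcal E$ are $O(1)$. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\emph{The cost-difference identity.} Let $K$ and $K'=K+Z$ be stabilizing. Subtracting their Lyapunov equations gives
\begin{equation}\label{eq:diff}
P_{K'}-P_K=\sum_{j\ge0}(A_{K'}^\top)^j\bigl(Z^\top E_K+E_K^\top Z+Z^\top(R+B^\top P_KB)Z\bigr)A_{K'}^j .
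\end{equation}
The middle factor is positive semidefinite when $K=K^\star$, and it always dominates $-E_K^\top R^{-1}E_K$. Taking first $K=K^\star$ and then $K'=K^\star$, we find for every stabilizing $K$ that
\begin{equation}\label{eq:dom}
0\preceq P_K-P^\star\preceq O(\|E_K\|^2)\,I .
\end{equation}
The first-order term of \eqref{eq:diff} gives
\begin{equation}\label{eq:grad}
\nabla f(K)=2E_K\Sigma_K,\qquad \Sigma_K=\sum_{j\ge0}A_K^j\hat U(A_K^\top)^j .
\end{equation}

\emph{The compact set.} Put $F=\Lambda\Tr P_{K_1}+1$ and $\kappa=1+\sqrt{F/\lambda}+\|P_{K_1}^{1/2}B\|$. Define
\[
\cK=\{K\text{ stabilizing}:\|P_K^{1/2}B\|\le\kappa\}.
\]
For $K\in\cK$ and any $x$, equation \eqref{eq:lyap} yields
\[
\|P_K^{1/2}Ax\|\le\|P_K^{1/2}A_Kx\|+\kappa\|Kx\|\le\bigl(1+\kappa\|R^{-1/2}\|\bigr)\|P_K^{1/2}x\| .
\]
Thus $P_K^{1/2}A^jB=O(1)$ for $j<n$. Controllability bounds $P_K$, and $K^\top RK\preceq P_K$ bounds $K$. Any limit of pairs $(K,P_K)$ solves \eqref{eq:lyap} with a positive definite $P$, so its gain is stabilizing. Hence $\cK$ is compact.

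By compactness there is a constant $r$ such that $A'+B'K$ is Schur stable and $(A_K,B')$ is controllable whenever $\operatorname{dist}(K,\cK)\le r$ and $\|[B'\ \ A']-\Theta\|\le r$. On this compact set, the matrices $P$ and $E$ of the gain $K$ for the plant $(A',B')$ are smooth functions, and so is the linear map $\hat U\mapsto\Sigma$. They are therefore bounded and Lipschitz. Take $\nu$ so small that $\|\hat\Theta_k-\Theta\|\le r$ for all $k$. Then, for a constant $\sigma_0$ and all $K\in\cK$,
\begin{equation}\label{eq:gram}
\Sigma_K\succeq\lambda\sum_{j<n}A_K^j\hat B_0\hat B_0^\top(A_K^\top)^j\succeq\sigma_0I .
\end{equation}

\emph{Part (a).} Let $\hat P,\hat E,\hat\Sigma$ be the matrices of $K_k$ for the plant $\hat\Theta_k$. Formula \eqref{eq:grad} does not need a definite input weight. It therefore applies to $J_k$, which is the cost of the gain $V$ for the plant $(0,\bar X_k^+)$ with input weight $\bar U_k^\top R\bar U_k$. Using $\bar X_k^+=\hat\Theta_k\Phi_k$ and $\Pi_k\Phi_k=[N_k\ \ 0]$, we obtain
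\begin{equation}\label{eq:g}
g_k=2\Phi_k\bigl[\hat E;\ \hat A_k^\top\hat P(\hat A_k+\hat B_kK_k)\bigr]\hat\Sigma,\qquad
\Pi_kg_k=2N_k\hat E\hat\Sigma .
\end{equation}
Since $N_k$ is a smooth function of $\Phi_k\succ0$, part (a) follows from \eqref{eq:data}, \eqref{eq:grad} and the Lipschitz bounds above.

\emph{Part (b).} Constants may now depend on $M$. Put $p=N_k\nabla f(K_k)$. For small $\tau$, the step stays in the ball of radius $r$ around $K_k$, on which $\nabla f$ is Lipschitz. Applying $2pq=p^2+q^2-(q-p)^2$ to each entry gives
\begin{align*}
\Delta_{k+1}-\Delta_k&\le-\tau\Tr\bigl(p^\top(q\oslash\Gamma)\bigr)+O(\tau^2)\|q\|_F^2\\
&\le-\frac{\tau}{2M}\|p\|_F^2+\frac{\tau M}2\|q-p\|_F^2-\Bigl(\frac{\tau}{2M}-O(\tau^2)\Bigr)\|q\|_F^2 .
\end{align*}
For small $\tau$, the last term can be dropped. For each vector $y$ there is a $z$ with $N_ky=\bar U_k^\top y+\bar X_k^\top z=\Phi_k[y;z]$, so $\|N_ky\|\ge\lambda\|y\|$. By \eqref{eq:gram}, it follows that $\|p\|_F\ge2\lambda\sigma_0\|E_{K_k}\|_F$. Now \eqref{eq:dom} shows that
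\[
\Delta_k+C(K_k)-C^\star=\Tr\bigl((P_{K_k}-P^\star)(\hat U+U_\epsilon)\bigr)=O(\|p\|_F^2),
\]
which proves \eqref{eq:step}.

Finally, suppose that $\Delta_{k+1}\le\Delta_1+1$, and let $P=P_{K_{k+1}}$. Then $\lambda\|P^{1/2}\hat B_0\|^2\le f(K_{k+1})\le F$. Also $P=O(1)$, because $K_{k+1}$ is within $r$ of $\cK$. This last bound does not involve $M$. Hence $\|P^{1/2}B\|\le\sqrt{F/\lambda}+O(\nu)\le\kappa$ for small $\nu$. \qed

\section{Proof of Theorem~\ref{thm:adam}}\label{app:adam}

Take $d_1\le1\le d_2$. Put $\rho_k=\min\{\tilde\eta_1,r_2/\sqrt k\}+1/k$. Assumption~\ref{as:steps} gives $\tilde\eta_k\le\rho_k$. Since $k\rho_k$ is nondecreasing, we have $\rho_i\le(k/i)\rho_k\le(k-i+1)\rho_k$ for $i\le k$.

\emph{The momentum error.} Suppose that $K_1,\dots,K_k\in\cK$. By Lemma~\ref{lem:step}(a), the matrices $h_i,\hat m_i,\hat v_i$ are $O(1)$ for $i\le k$. So $K_{i+1}-K_i=O(\tilde\eta_i)$. Also $\Phi_{i+1}-\Phi_i=O(1/i)$, since $\Phi_i$ is a running average of bounded matrices. The Lipschitz property gives $h_j-h_k=O(\nu+(k-j+1)^2\rho_k)$ for $j\le k$. Averaging with the weights $\omega_{kj}(\beta_1)\le\beta_1^{k-j}$ yields
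\[
\hat m_k=h_k+O(\nu+\rho_k).
\]

\emph{Descent.} In case (i), take $q=\hat m_k$, $\Gamma=\Gamma_k$, $\tau_k=\eta_k$ and $\mu=\nu$. In case (ii), take all entries of $\Gamma$ equal to $1$, and
\[
q=\Pi_k(\epsilon\hat m_k\oslash\Gamma_k)=\Pi_k\hat m_k+O(1/\epsilon),\qquad \tau_k=\eta_k/\epsilon,\qquad \mu=\nu+1/\epsilon .
\]
In both cases \eqref{eq:adam} has the form required by Lemma~\ref{lem:step}(b), and $q=N_k\nabla f(K_k)+O(\mu+\rho_k)$. Thus
\begin{equation}\label{eq:adamstep}
\Delta_{k+1}\le(1-a\tau_k)\Delta_k-a\tau_k\bigl(C(K_k)-C^\star\bigr)+\tau_k\,O(\mu^2+\rho_k^2).
\end{equation}
Unroll this recursion, using $\rho_j^2\le2\tilde\eta_1+2/j^2$, $\tau_j\le\tilde\eta_1$ and $\sum_{j\le k}a\tau_j\prod_{j<i\le k}(1-a\tau_i)\le1$. The result is
\begin{equation}\label{eq:stay}
\Delta_{k+1}\le\Delta_1+O(\mu^2+\tilde\eta_1).
\end{equation}
For small $d_1$ and large $d_2$, the right side is at most $\Delta_1+1$. By induction, every gain lies in $\cK$.

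\emph{Summation.} Let $\theta=1$ in case (i) and $\theta=\epsilon$ in case (ii), so that $(1-\beta_1)\tilde\eta_k\le\theta\tau_k\le\tilde\eta_k$. Multiply \eqref{eq:adamstep} by $\theta/\tilde\eta_k$ and sum by parts. Since $1/\tilde\eta_k$ is nondecreasing,
\[
a(1-\beta_1)\,T\,\Reg_T\le\frac{\theta(\Delta_1+1)}{\tilde\eta_T}+O\Bigl(T\mu^2+\sum_{k\le T}\rho_k^2\Bigr).
\]
Here $\sum_{k\le T}\rho_k^2\le(r_2+1)^2\sum_{k\le T}1/k\le2(r_2+1)^2\sqrt T$. With $L=\lceil4r_2^2/r_1^2\rceil$, we also have
\[
LT\tilde\eta_T\ge\sum_{k=T+1}^{LT}\tilde\eta_k\ge r_1\sqrt{LT}-r_2\sqrt T\ge r_2\sqrt T .
\]
So $1/\tilde\eta_T\le L\sqrt T/r_2$, and both bounds follow. \qed

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

Choose a closed ball $\mathcal B$ around $K^\star$ on which the matrices $A_K$ are uniform strict contractions for the norm $\|(P^\star)^{1/2}x\|$. Choose $K_0\in\mathcal B$ such that
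\begin{equation}\label{eq:generic}
K_0y\notin\{-1,0,1\}^m\quad\text{for every nonzero }y\in\{-1,0,1\}^n .
\end{equation}
This excludes only finitely many proper affine subspaces. Define the positive definite matrices
\[
\Sigma^\circ=\sum_{j\ge0}A_{K_0}^jBB^\top(A_{K_0}^\top)^j,\qquad
\Phi^\circ=[K_0;I]\,\Sigma^\circ\,[K_0;I]^\top+\operatorname{diag}(I_m,0).
\]

\emph{The limiting recursion.} Run the original update from $K_1=K^\star$, with $\Phi_k=\Phi^\circ$, $\hat\Theta_k=\Theta$ and $\hat U=U_\epsilon=BB^\top$. Call its gains $K_k^\circ$, and write $N$ and $\bar X$ for the fixed matrices $N_k$ and $\bar X_k$. The schedule $\eta_k=\eta_1/\sqrt k$ satisfies Assumption~\ref{as:steps}. Appendix~\ref{app:adam} uses the data only through \eqref{eq:data} and $\Phi_{k+1}-\Phi_k=O(1/k)$, so \eqref{eq:stay} holds with $\nu=0$ and $\Delta_1=0$. By \eqref{eq:diff} with $K=K^\star$ and by \eqref{eq:gram},
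\begin{equation}\label{eq:growth}
\sigma_0\lambda_{\min}(R)\|K_k^\circ-K^\star\|_F^2\le C(K_k^\circ)-C^\star=O(\epsilon^{-2}+\eta_1).
\end{equation}
For large $\epsilon$ and small $\eta_1$, all $K_k^\circ$ therefore lie in the interior of $\mathcal B$.

\emph{Admissible runs approach it.} Fix $T$. Let $x_0=0$ and $u_t=Kx_t+s_t$, where $K$ runs through $K_1,\dots,K_T$ during the $T$ learning steps and equals $K_0$ at all other times. Let the entries of the probing signal $s_t$ be independent symmetric signs. Let $w_t$ consist of further independent symmetric signs, scaled so that $\|w_t\|=\delta\le1$. While the gains lie in $\mathcal B$, the signals have fixed bounds $\bar x,\bar u$. By contraction, their sample second moments at any time $t\ge t_0$ then differ by $O(\delta+T/t_0)$ from those of the trajectory with $w=0$ and constant gain $K_0$.

By the ergodic theorem, the latter moments converge almost surely to their stationary values. The stationary covariance of $[u_t;x_t]$ is $\Phi^\circ$. That of any block of consecutive inputs is positive definite, because each input contains a fresh $s_t$. So, for small $\delta$ and large $t_0$, the excitation assumptions hold with a fixed $\gamma$.

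Now let $\delta\to0$ and $t_0\to\infty$. Then $\Phi_k\to\Phi^\circ$, and $\hat\Theta_k\to\Theta$ by Lemma~\ref{lem:data}. The columns of $\mathcal E$ are $Bs_t+O(\delta)$, so $\hat U\to BB^\top$. Also $U_\epsilon=BB^\top+O(\delta^2)$, so we may let $\bar\delta_{\rm noise}\to0$. By continuity and induction on $k\le T$, the gain $K_k$ tends to $K_k^\circ$, and in particular it eventually lies in $\mathcal B$. The other assumptions of \cite{YL} hold with fixed parameters, because $K^\star$ stabilizes $\hat\Theta_k$ with a fixed margin and the entries of $\Gamma_k$ lie in $[\epsilon,\epsilon+O(1)]$.

Suppose that \eqref{eq:YL} holds for these runs. In the limit, the gains $K_k^\circ$ satisfy $\Reg_T\le c_3/\sqrt T$ for every $T$. By \eqref{eq:growth},
\begin{equation}\label{eq:mean}
\frac1T\sum_{k\le T}\|K_k^\circ-K^\star\|\to0 .
\end{equation}

\emph{The drift at $K^\star$.} From $E_{K^\star}=0$ and \eqref{eq:lyap} we get $A^\top P^\star A_{K^\star}=P^\star-Q$. By \eqref{eq:g}, the gradient at $K^\star$ is
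\[
g^\star=[K_0;I]\,Y,\qquad Y=2\Sigma^\circ(P^\star-Q)\Sigma_{K^\star}.
\]
Here $Y\ne0$, since $P^\star=Q$ would force $K^\star=0$ and $A=0$. Let $\psi(z)=z/(|z|+\epsilon)$ act entrywise.

By the Lipschitz property, $g_k\to g^\star$ in the averaged sense of \eqref{eq:mean}. As $\sum_k\omega_{kj}(\beta)\le1/(1-\beta)$, also $\hat m_k\to g^\star$ and $\hat v_k\to g^\star\odot g^\star$ in that sense. These sequences are bounded, so continuity gives $\hat m_k\oslash\Gamma_k\to\psi(g^\star)$ in the same sense. Therefore
\[
\eta_1N^\top\psi(g^\star)=\lim_{T\to\infty}\frac1T\sum_{k\le T}\sqrt k\,(K_k^\circ-K_{k+1}^\circ)=0,
\]
because the sum is $O(\sqrt T)$ by summation by parts.

The matrix $N$ has rank $m$, so its range is $\ker\bar X$. Hence $\ker N^\top$ is the range of $\bar X^\top=[K_0;I]\Sigma^\circ$, and we conclude that
\[
\psi(K_0Y)=K_0\,\psi(Y).
\]
Both sides are rational in $\epsilon$, and $Y$ does not depend on $\epsilon$. If they agreed for infinitely many $\epsilon>0$, they would agree for all. Letting $\epsilon\to0$ would give $\sgn(K_0Y)=K_0\sgn(Y)$, which contradicts \eqref{eq:generic} for a nonzero column of $\sgn(Y)$. So \eqref{eq:YL} fails for every sufficiently large $\epsilon$. \qed

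\begin{thebibliography}{99}

\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Control: Linear Quadratic Methods}, Dover, 2007.

\bibitem{BG} G. B\'ecigneul and O.-E. Ganea, Riemannian adaptive optimization methods, ICLR, 2019.

\bibitem{BIP} J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. D\"orfler and F. Allg\"ower, A quantitative and constructive proof of Willems' Fundamental Lemma and its implications, arXiv:2208.00905, 2022.

\bibitem{BMCL} A. Bhole, M. Mahmoudi Filabadi, G. Crevecoeur and T. Lefebvre, KL-regularized policy iteration for adaptive LQR: gain updates and probing from one policy improvement, arXiv:2611.12741, 2026.

\bibitem{CWD} J. Coulson, H. van Waarde and F. D\"orfler, Robust fundamental lemma for data-driven control, arXiv:2205.06636, 2022.

\bibitem{CJSB} L. Cui, Z.-P. Jiang, E.~D. Sontag and R.~D. Braatz, Perturbed gradient descent algorithms are small-disturbance input-to-state stable, arXiv:2507.02131, 2025.

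\bibitem{DHS} J. Duchi, E. Hazan and Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, \emph{Journal of Machine Learning Research} 12 (2011), 2121--2159.

\bibitem{FGKM} M. Fazel, R. Ge, S.~M. Kakade and M. Mesbahi, Global convergence of policy gradient methods for the linear quadratic regulator, ICML, 2018; arXiv:1801.05039.

\bibitem{KY} S. Kang and K. You, Direct data-driven linear quadratic tracking via policy optimization, arXiv:2605.15563, 2026.

\bibitem{KB} D.~P. Kingma and J. Ba, Adam: a method for stochastic optimization, ICLR, 2015.

\bibitem{MTR} H. Mania, S. Tu and B. Recht, Certainty equivalence is efficient for linear quadratic control, NeurIPS, 2019.

\bibitem{SWSI} B. Song, S. Weissmann, M. Staudigl and A. Iannelli, Biased stochastic gradient descent under local geometry, with application to data-driven LQR, arXiv:2602.18933, 2026.

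\bibitem{YL} X. Yi and I. Lestas, Data-driven online control for real-time optimal economic dispatch and temperature regulation in district heating systems, arXiv:2603.23748, 2026.

\bibitem{ZCD} F. Zhao, A. Chiuso and F. D\"orfler, Policy gradient adaptive control for the LQR: indirect and direct approaches, arXiv:2505.03706, 2025.

\bibitem{ZDCY} F. Zhao, F. D\"orfler, A. Chiuso and K. You, Data-enabled policy optimization for direct adaptive learning of the LQR, \emph{IEEE Transactions on Automatic Control}, 2025; arXiv:2401.14871.

\end{thebibliography}

\end{document}
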